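\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Lim}{Lim}
\newcommand{\Par}{\mathrm{Par}}

\begin{document}

\title{Optimal Growth of Invariant Violations in Finite Concurrent Games with Linear Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller under attack may be unable to carry out a recurring task without violating an invariant constraint. Earlier work measures the damage by the average number of violations per cycle of the task, which detects only linear growth. In this paper, we determine the optimal exponent of growth. The model is a finite concurrent stochastic game with rational probabilities and a linear temporal logic (LTL) task that requires infinitely many cycles. Both players may use history-dependent policies, and no ergodicity is assumed. We study two problems. In the first, the transition probabilities depend semialgebraically on a parameter that decreases to zero with the cycle count. We prove that the limiting satisfaction probability depends only on which of finitely many series diverge. In the second, we maximize the worst-case probability of satisfying the task with at most $n^{\alpha+o(1)}$ violations in the first $n$ cycles. We prove that this value is a step function of $\alpha$ with finitely many rational jumps and algebraic levels, all computable, and that it equals the unconstrained value for large $\alpha$. Given the product of the game with a deterministic parity automaton, it can be approximated at rational $\alpha$ in polynomial time. Every positive rational is a jump for some game, whereas a turn-based game can have a jump only at $\alpha=1$.
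\end{abstract}

\section{Introduction}

Cyber-physical systems are often given tasks that never end, such as patrolling a region or serving a stream of requests. Linear temporal logic (LTL) states such tasks precisely, and a controller can then be synthesized from a finite model of the system \cite{BK08}. When an adversary interferes with the inputs, a natural model is a concurrent stochastic game (SG), in which both sides act simultaneously and may randomize.

Niu and Clark \cite{NC} considered a specification $\phi_1\land\psi$ in this model, where $\phi_1$ is a task and $\psi$ is an invariant that the adversary can force to fail. They asked for a controller that maximizes the probability of $\phi_1$ and, subject to this, violates $\psi$ as rarely as possible. They measured violations by their average number per cycle of the task, treated stationary policies, and left non-stationary policies open.

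Once non-stationary policies are allowed, the average no longer answers the question. In a three-state game in Section \ref{sec:case}, every stationary controller can be forced to commit a linear number of violations, while a controller that counts cycles commits about $\sqrt n$ violations in $n$ cycles. In another game, the task costs about $n^2$ violations. The optimal average is zero in the first game and infinite in the second. One must therefore first ask at what order the violations have to grow, and whether this order can be computed.

In this paper, we answer both questions, up to a logarithmic factor, for finite SGs with rational probabilities and LTL tasks that require infinitely many cycles. Let $V(\alpha)$ be the max-min probability, over all history-dependent policies, of satisfying the task with at most $n^{\alpha+o(1)}$ violations in the first $n$ cycles. Our contributions are as follows.

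\begin{itemize}
\item We prove a Borel--Cantelli theorem for concurrent games. Suppose that the transitions in cycle $n$ depend semialgebraically on a parameter $\omega_n$ that decreases to zero. There are finitely many computable rationals $\kappa_i$ such that the limiting value depends only on which of the series $\sum_n\omega_n^{\kappa_i}$ diverge (Theorem \ref{thm:fading}). The same kind of test gives the exact value of satisfying the task with a finite $\omega$-weighted sum of violations (Theorem \ref{thm:series}).

\item We prove that $V$ is a step function with finitely many rational jumps and algebraic levels, all computable (Theorem \ref{thm:growth}). Polynomially many violations suffice to approach the maximal probability of the task, and the least exponent that suffices is rational. A value achievable with $n^{o(1)}$ violations is achievable within every budget that increases to infinity, so growth such as $\log n$ is never optimal.

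\item We reduce the approximation of $V(\alpha)$, for rational $\alpha$, to that of an ordinary reachability game. With the algorithm of \cite{ACIT}, this gives $V(\alpha)$ within $2^{-k}$ in time polynomial in $k$ and in the sizes of $\alpha$ and of the product game. It also gives the exact optimal exponent for any rational target probability that is more than $2^{-k}$ from every level (Theorem \ref{thm:ptime}).

\item We show that every positive rational is the optimal exponent of a game with deterministic transitions. In turn-based games, $V$ can jump only at $1$.
\end{itemize}

Section \ref{sec:related} discusses related work, Section \ref{sec:prelim} collects the tools, and Section \ref{sec:model} gives the model. Section \ref{sec:fading} treats vanishing perturbations, and Section \ref{sec:growth} treats the growth of violations. Section \ref{sec:case} solves two examples, and Section \ref{sec:conclusion} concludes.

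\section{Related Work}\label{sec:related}

The average cost per cycle under LTL constraints is studied for Markov decision processes in \cite{DSBR} and for concurrent games with stationary policies in \cite{NC}. We take our setting from \cite{NC} but use none of its results. Mean-payoff parity objectives in turn-based stochastic games are studied in \cite{CDGO,DM}, and concurrent mean-payoff games in \cite{MN,CI}. All of these criteria concern the linear term of the accumulated cost.

Concurrent parity games may require infinite memory and may have no optimal policy \cite{dAH,KMST}. Their values are nested fixed points \cite{dAM} and iterated limits of discounted values \cite{dAHM}. Explicit discount factors are given in \cite{ACSS}, and the values were recently shown to be approximable in polynomial time \cite{ACIT}. These works assume time-invariant transitions. A parity condition can require finitely many violations, but it cannot bound the growth of an infinite number.

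Two older lines of work are closest to ours. Bewley and Kohlberg \cite{BeKo} approximate the $n$-stage value of an SG, up to $O(\log n)$, by a series in fractional powers of $n$. Their players optimize an expectation over a known horizon. Here one policy must respect a budget along the whole path and also satisfy an LTL task. Series tests for Markov chains with vanishing transition probabilities are due to Hajek \cite{Hajek} and Tsitsiklis \cite{Tsi}, in the theory of simulated annealing. Theorem \ref{thm:fading} is a counterpart for the values of two-player games.

We borrow several proof ideas. The use of bounded variation of semialgebraic discounted values comes from \cite{BeKo,MN}. Lemma \ref{lem:discount} is the argument of \cite{dAHM}. Lemma \ref{lem:compose} adapts Martin's auxiliary game \cite{Martin}, in a form close to the fixpoint games of \cite{BKMP}. The choice of separated discount factors in Theorem \ref{thm:ptime} follows \cite{ACSS}. Small matrix games have been used to perform arithmetic in hardness proofs \cite{EY}.

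\section{Preliminaries}\label{sec:prelim}

This section reviews LTL, stochastic games, nested fixed points and semialgebraic sets. Vectors are ordered componentwise, and $\|\cdot\|$ is the maximum norm.

\subsection{Linear Temporal Logic}

LTL formulas are built from atomic propositions, Boolean connectives, and the operators next and until. The derived operators $\Diamond$ and $\Box$ mean eventually and always. Every formula can be translated into a deterministic parity automaton \cite{BK08,Pit}. Such an automaton emits a priority from $C=\{0,\dots,d\}$ at every step, where we assume $d\ge1$. It accepts if the largest priority emitted infinitely often is even. We denote this event by $\Par$. Let $e_c=1$ for even $c$ and $e_c=0$ for odd $c$.

\subsection{Stochastic Games}

\begin{definition}
An SG consists of a finite state set $S$, finite nonempty action sets $U_C(s)$ and $U_A(s)$, and a kernel $Pr$. In state $s$, the controller and the adversary simultaneously choose $a\in U_C(s)$ and $b\in U_A(s)$. With probability $Pr(s,a,b,s',c)$, the game moves to $s'$ and emits priority $c$. The SG is turn-based if, in each state, at most one player has more than one action.
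\end{definition}

The product of a labeled game with the automaton of a formula is an SG in which $\Par$ is the event that the formula holds. In a product we may take the priority to be a function of $s'$.

A policy maps each finite history to a distribution over actions. For a bounded Borel payoff $f$ and initial state $s$, let
\[
\val_s(f)=\sup_\mu\inf_\tau\mathbb E_s^{\mu\tau}[f],
\]
where $\mu$ and $\tau$ range over all control and adversary policies. Events are identified with their indicators. The supremum and infimum can be exchanged, even for countable state sets \cite{Martin,MS}. By Kuhn's theorem, a player may also use private coins. We write $\val_{a,b}$ for the value of a matrix game.

We use L\'evy's form of the Borel--Cantelli lemma \cite{HH}: for adapted variables $Y_t\in[0,1]$, the series $\sum_tY_t$ and $\sum_t\mathbb E[Y_t\mid\text{past}]$ almost surely converge or diverge together.

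\subsection{Nested Fixed Points}

Let $T:[0,1]^{S\times C}\to[0,1]^S$ be monotone, and write its argument as $(X_0,\dots,X_d)$ with $X_c\in[0,1]^S$. Define $\Fix(T)$ by eliminating $X_0,X_1,\dots,X_d$ in this order, taking the greatest fixed point in $X_c$ for even $c$ and the least for odd $c$. For $\lambda\in(0,1)^C$, let $\Lim_\lambda$ denote $\lim_{\lambda_d\to0}\cdots\lim_{\lambda_0\to0}$.

\begin{lemma}\label{lem:discount}
Let $T$ be monotone and nonexpansive. Let $Y_\lambda$ be the unique solution of $Y=T(w)$, where $w(s,c)=(1-\lambda_c)Y(s)+\lambda_ce_c$. Then $\Fix(T)=\Lim_\lambda Y_\lambda$.
\end{lemma}

\begin{proof}
Let $f$ be a monotone nonexpansive map of $[0,1]^S$ into itself. The solution of $Y=f((1-\lambda)Y+\lambda\mathbf 1)$ dominates every fixed point of $f$, and its limit points as $\lambda\to0$ are fixed points. It therefore tends to the greatest fixed point. Least fixed points are dual.

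Now eliminate $X_0,\dots,X_d$ by these discounted equations. Each step preserves monotonicity and nonexpansiveness in the remaining variables, and the final result is $Y_\lambda$. If contractions with a common factor converge pointwise, then so do their fixed points. The claim follows by induction on the number of eliminated variables.
\end{proof}

A player may divide the play into \emph{epochs}. An epoch has at least one step, and the player decides when it ends from the history and private coins. It may last forever. For $w\in[0,1]^{S\times C}$, the \emph{$w$-payoff} of an epoch is $w(s',m)$ if it ends in state $s'$ and $m$ is the largest priority emitted during it. The $w$-payoff is $\mathbf 1_{\Par}$ if the epoch never ends. The next lemma does not require time-invariant transitions.

\begin{lemma}\label{lem:compose}
Let $T$ be monotone. Suppose that, for every $k\ge0$ and $w$, the controller has a rule for epoch $k$ with the following property. If the earlier epochs followed these rules and epoch $k$ starts in $s$, then its expected $w$-payoff is at least $T(w)(s)-\Delta_k$ against every adversary. Then
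\[
\val(\Par)\ge\Fix(T)-\textstyle\sum_k\Delta_k .
\]
If every epoch has one step, the same bound holds for the supremum of $\val(Z)$ over closed sets of plays $Z\subseteq\Par$. The symmetric upper bound on $\val(\Par)$ holds if the adversary has such rules.
\end{lemma}

\begin{proof}
Consider a turn-based game between a prover and a refuter on positions $(s,r)\in S\times[0,1]$. The prover picks $w$ with $T(w)(s)\ge r$. The refuter picks $(s',c)$ and $r'$ with $0\le r'<w(s',c)$. Priority $c$ is emitted and the position becomes $(s',r')$. A player who cannot move loses, and the prover wins an infinite play if it satisfies $\Par$.

On any arena, the winning region of a parity game is the nested fixed point of its one-round predecessor operator \cite{EJ,Wal}. Here that operator maps sets $\mathbf Z=(Z_0,\dots,Z_d)$ to $\iota T(\pi\mathbf Z)$, where
\begin{align*}
\iota X&=\{(s,r):r\le X(s)\},\\
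(\pi\mathbf Z)(s,c)&=\max\{r\in[0,1]:\{s\}\times[0,r)\subseteq Z_c\}.
\end{align*}
The map $\iota$ is an order embedding, and $\pi$ inverts it in each coordinate. At every level of the nesting, the fixed points on sets are therefore exactly the images of the fixed points on vectors. Hence the prover wins from $(s,r_0)$ with $r_0=\Fix(T)(s)$.

Fix numbers $\gamma_k>0$. The controller simulates a play of this game. At position $(s_k,r_k)$, it obtains $w$ from the winning strategy and follows its rule for epoch $k$. If the outcome is $(s',m)$, it lets the refuter choose $(s',m)$ and $r_{k+1}=w(s',m)-\gamma_k$. If this number is negative, it abandons the simulation.

Let $R_k$ equal $r_k$ if epoch $k$ starts, $\mathbf 1_{\Par}$ if an earlier epoch never ends, and $0$ if the simulation was abandoned earlier. Then $\mathbb ER_{k+1}\ge\mathbb ER_k-\Delta_k-\gamma_k$. If all epochs start, their largest priorities satisfy $\Par$, and hence so does the real play. Thus $\limsup_kR_k\le\mathbf 1_{\Par}$. By Fatou's lemma, $\Par$ has probability at least $r_0-\sum_k(\Delta_k+\gamma_k)$, and $\sum_k\gamma_k$ is arbitrarily small.

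For one-step epochs, the same bound applies to the plays that are never abandoned, which form a closed subset of $\Par$. For the adversary, use $w\mapsto\mathbf 1-T(\mathbf 1-w)$ and exchange even and odd. The resulting fixed point is $\mathbf 1-\Fix(T)$.
\end{proof}

Apply both lemmas to the one-step operator $T(w)(s)=\val_{a,b}\sum_{s',c}Pr(s,a,b,s',c)w(s',c)$, with $\Delta_k=0$. This recovers the following known facts.

\begin{proposition}[\cite{dAM,dAHM,Martin}]\label{prop:parity}
In an SG, $\val(\Par)$ is the limit $\Lim_\theta$ of the values of the games that stop with probability $\theta_c$ and payoff $e_c$ whenever priority $c$ is emitted. It is also the supremum of $\val(Z)$ over closed sets $Z\subseteq\Par$.
\end{proposition}

\subsection{Semialgebraic Sets and Reachability Games}

A set or function is \emph{semialgebraic} if it is defined by a first-order formula over the real field with rational coefficients. By Tarski's theorem, quantifiers can be eliminated effectively. In particular, a number defined by such a formula is algebraic and can be computed exactly. We use the following quantitative version.

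\begin{proposition}[{\cite[Thm.~14.16]{BPR}}]\label{prop:qe}
Consider an existential formula with $n_1$ quantified and $n_2$ free variables, whose polynomials have degree at most $\Delta\ge2$ and integer coefficients of at most $B$ bits. It is equivalent to a quantifier-free formula whose polynomials have degree $\Delta^{O(n_1)}$ and integer coefficients of $B\Delta^{O(n_1n_2)}$ bits.
\end{proposition}

The next result is used only for the running time in Theorem \ref{thm:ptime}.

\begin{proposition}[{\cite[Thm.~1.1]{ACIT}}]\label{prop:reach}
Given a concurrent reachability game with rational probabilities in binary and an integer $k$ in unary, its values can be computed within $2^{-k}$ in deterministic polynomial time.
\end{proposition}

\section{System Model}\label{sec:model}

We work on the product of a finite model of the system with an automaton for the task. A set $F\subseteq S$ marks the completion of a cycle. The cycle count at time $t$ is
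\[
N_t=|\{1\le i\le t:s_i\in F\}|,
\]
and cycle $n$ consists of the times with $N_t=n$. The choice $F=S$ makes every step a cycle.

\begin{definition}
A schedule is a nonincreasing sequence $\omega=(\omega_n)_{n\ge0}$ in $(0,1]$ that tends to zero. A perturbed SG has kernels $Pr_z$ that depend semialgebraically on $z\in(0,1]$. Under the schedule $\omega$, which both players know, the step at time $t$ uses $z=\omega_{N_t}$.
\end{definition}

Two security scenarios illustrate the model.

\subsubsection{Fading Attacks}
Suppose that a system is hardened over time, so that an injected input takes effect with probability $\omega_n$ in cycle $n$. Then $Pr_z=(1-z)Pr^{\rm nom}+zPr^{\rm att}$, where the two kernels describe nominal and attacked operation. One wants to know how fast the hardening must proceed.

\subsubsection{Penalized Violations}
Suppose that a violation in cycle $n$ causes an incident with probability $\omega_n$, and that only finitely many incidents can be tolerated. Section \ref{sec:growth} uses this scenario to measure the growth of violations in an unperturbed game.

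\section{Problem Formulation - Maximizing Satisfaction Probability under Vanishing Perturbations}\label{sec:fading}

In this section, we determine how the value of a perturbed SG depends on the tail of the schedule. We state the problem and then construct nearly optimal policies.

\subsection{Problem Statement}

\begin{problem}
Given a perturbed SG and a schedule $\omega$, let $\val^\omega$ be the vector of values of $\Par$. Determine the limit of this vector when the schedule is started at $\omega_n$ and $n\to\infty$.
\end{problem}

It is not enough to solve the game for fixed $z$ and let $z\to0$. A transition of probability $z$ that is attempted in every cycle occurs infinitely often for every fixed $z$, but only finitely often under a summable schedule.

\subsection{Constructing Nearly Optimal Policies}

We add an artificial clock that ends an epoch with probability $\nu$ after each cycle. We first study one epoch with $z$ and $\nu$ fixed, and then let both vary.

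For $f\in[0,1]^{S\times C}$, let $(\mathcal C_zf)(s,m)$ be the value of the following \emph{cycle game}. It starts in $s$, uses $Pr_z$, and stops at the next entry into $F$. The payoff is $f(s',m')$, where $s'$ is the state entered and $m'$ is the maximum of $m$ and the emitted priorities. The payoff is $\mathbf 1_{\Par}$ if the game never stops. The map $\mathcal C_z$ is monotone and nonexpansive. For $\nu\in(0,1)$, let $\Phi(z,\nu,w)$ be the unique solution of
\begin{equation}\label{eq:Phi}
u=\mathcal C_z\big((1-\nu)u+\nu w\big).
\end{equation}
It is monotone and nonexpansive in $w$.

For $\theta\in(0,1)^C$, let $\Phi_\theta(z,\nu,w)$ be the unique solution of
\begin{multline}\label{eq:Phitheta}
u(s,m)=\val_{a,b}\sum_{s',c}Pr_z(s,a,b,s',c)\\
\cdot\big[(1-p)\,u(s',m')+p\,y\big].
\end{multline}
Here $m'=\max\{m,c\}$, and $(p,y)$ is $(\nu,w(s',m'))$ if $s'\in F$ and $(\theta_c,e_c)$ otherwise. A terminal payoff is a lottery between a winning and a losing sink, so Proposition \ref{prop:parity} applies to the cycle game. Since \eqref{eq:Phi} is a contraction, it follows that $\Phi=\Lim_\theta\Phi_\theta$.

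For each $x\in S\times C$, the condition $\Phi_\theta(z,\nu,w)(x)>q$ is semialgebraic. Take quantifier-free descriptions of these conditions and expand their polynomials in $\theta$. Let $\mathcal P$ be the finite set of all coefficients, which are polynomials in $(z,\nu,w,q)$. In the iterated limit, the sign of a polynomial in $\theta$ is that of its lexicographically first nonzero coefficient. Hence the signs of $\mathcal P$ decide whether the condition holds eventually, and we obtain the following property.

\smallskip
\noindent(P) \emph{If $\Phi(z,\nu,w)(x)>q>\Phi(z',\nu',w)(x)$, then some member of $\mathcal P$ has different signs at $(z,\nu,w,q)$ and $(z',\nu',w,q)$.}
\smallskip

Let the integer $D\ge1$ bound the degrees in $\mathcal P$. Let $\kappa_1<\dots<\kappa_\ell$ list the fractions with numerator and denominator in $\{1,\dots,D\}$. Put $\kappa_0=0$, and read $z^{\kappa_{\ell+1}}$ as $0$. The \emph{type} of a schedule is the largest $j\in\{0,\dots,\ell\}$ with $\sum_n\omega_n^{\kappa_j}=\infty$. For $0<\eta<1$, let $\Lambda_j(\eta)$ be the set of positive pairs $(z,\nu)$ with
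\[
z\le\eta,\qquad z^{\kappa_{j+1}}/\eta\le\nu\le\eta z^{\kappa_j}.
\]

\begin{lemma}\label{lem:sector}
There are semialgebraic maps $\Phi^0,\dots,\Phi^\ell$, a constant $K$, and a function $\chi$ with $\chi(\eta)\to0$ as $\eta\to0$, such that the following hold for all $j$ and $w$.
\begin{enumerate}
\item[(a)] $\|\Phi(z,\nu,w)-\Phi^j(w)\|\le\chi(\eta)$ on $\Lambda_j(\eta)$.
\item[(b)] Let $\xi>0$, let $(z_i)$ be nonincreasing, and put $\nu_i=\max\{\xi z_i^{\kappa_j},z_i^{\kappa_{j+1}}/\eta\}$. If every $(z_i,\nu_i)$ lies in $\Lambda_j(\eta)$, then $u_i=\Phi(z_i,\nu_i,w)$ satisfies $\sum_i\|u_{i+1}-u_i\|\le K\chi(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ratio of two distinct monomials in $(z,\nu)$ of degree at most $D$ is a nonzero integer power of $z$ or of $\nu/z^\kappa$, where $\kappa\le0$ or $\kappa$ is in our list. On $\Lambda_j(\eta)$, we have $\nu/z^\kappa\le\eta$ if $\kappa\le\kappa_j$, and $\nu/z^\kappa\ge1/\eta$ otherwise. Thus the monomials are totally ordered, with gaps of a factor of at least $1/\eta$.

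For fixed $(w,q)$, each member of $\mathcal P$ is therefore identically zero or dominated by one term. Its sign is constant on $\Lambda_j(\eta)$ for small $\eta$. By (P), no $q$ lies strictly between the lower and upper limits of $\Phi(z,\nu,w)(x)$ as $\eta\to0$. So the limit $\Phi^j(w)$ exists, and its definition is first-order. The convergence is uniform because the maps are nonexpansive on a compact set.

(b) Substitute $\nu=\max\{\xi z^{\kappa_j},z^{\kappa_{j+1}}/\eta\}$ in $\mathcal P$. On each of at most two intervals, every member becomes a linear combination of at most $(D+1)^2$ real powers of $z$. By Descartes' rule, it vanishes identically there or has fewer than $(D+1)^2$ zeros. Hence $(0,1]$ splits into at most $K_0$ intervals or points on which all signs are constant, where $K_0$ depends only on $\mathcal P$ and $D$.

Since $(z_i)$ is monotone, (P) shows that any $q$ lies strictly between $u_i(x)$ and $u_{i+1}(x)$ for at most $K_0$ indices $i$. All these numbers lie in an interval of length $2\chi(\eta)$. Integration over $q$ gives $\sum_i|u_{i+1}(x)-u_i(x)|\le2K_0\chi(\eta)$. Summing over $x$ completes the proof.
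\end{proof}

Define
\begin{equation}\label{eq:vj}
T_j(w)(s)=\Phi^j(w)(s,0),\qquad v_j=\Fix(T_j).
\end{equation}
The maps $T_j$ are monotone and nonexpansive.

Call a schedule of type $j$ \emph{$\eta$-small at $n$} if $\omega_n\le\eta$ and, when $j<\ell$,
\begin{equation}\label{eq:small}
\omega_n^{\kappa_{j+1}-\kappa_j}\le\eta^2,\qquad\sum_{i\ge n}\omega_i^{\kappa_{j+1}}\le\eta^2 .
\end{equation}
For every $\eta$, this holds at all sufficiently large $n$. Algorithm \ref{alg:epoch} realizes $T_j$ approximately, however irregular the schedule is. Its parameter $n'$ forces the epoch to last until a prescribed cycle count.

\begin{algorithm}[t]
\caption{Playing one epoch.}\label{alg:epoch}
\begin{algorithmic}[1]
\State \textbf{Input:} $j$, $w$, $\eta$, current cycle count $n$, and $n'>n$
\State $\xi\gets\eta/(n'-n)$, $m\gets0$
\For{$i=n,n+1,\dots$}
\State $\nu_i\gets\max\{\xi\omega_i^{\kappa_j},\ \omega_i^{\kappa_{j+1}}/\eta\}$
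\State $u_i\gets\Phi(\omega_i,\nu_i,w)$
\State Play cycle $i$ with an $\eta2^{-i-1}$-optimal policy for the payoff $(1-\nu_i)u_i+\nu_iw$, updating $m$
\State Toss a private coin with success probability $\nu_i$
\State On success, end the epoch if $i+1\ge n'$, and otherwise play arbitrarily forever
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:epoch}
Let $\omega$ have type $j$ and be $\eta$-small at $n$. Put $\Delta(\eta)=(K+1)\chi(\eta)+3\eta$. Started in state $s$, Algorithm \ref{alg:epoch} has expected $w$-payoff at least $T_j(w)(s)-\Delta(\eta)$ against every adversary. Used by the adversary, it holds the expected $w$-payoff to at most $T_j(w)(s)+\Delta(\eta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:small}, every $(\omega_i,\nu_i)$ lies in $\Lambda_j(\eta)$. Moreover,
\begin{equation}\label{eq:clock}
\sum_{i\ge n}\nu_i=\infty,\qquad\sum_{n\le i<n'}\nu_i\le2\eta .
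\end{equation}
Let $X_i=u_i(x_i)$ if cycle $i$ starts at $x_i\in S\times C$ with no earlier success. If a coin succeeded earlier, let $X_i$ be the value of $w$ at that moment. If an earlier cycle never ends and no success preceded it, let $X_i=\mathbf 1_{\Par}$. By \eqref{eq:Phi} and the choice of policy,
\[
\mathbb EX_{i+1}\ge\mathbb EX_i-\eta2^{-i-1}-\|u_{i+1}-u_i\|.
\]
By the first part of \eqref{eq:clock}, infinitely many failures have probability zero. So $X_i$ is almost surely eventually constant, and Lemma \ref{lem:sector} shows that its limit has expectation at least $T_j(w)(s)-(K+1)\chi(\eta)-\eta$. This limit is the $w$-payoff unless a success comes too early. By the second part of \eqref{eq:clock}, that has probability at most $2\eta$.

The cycle games are determined, so the same argument applies to the adversary.
\end{proof}

\begin{theorem}\label{thm:fading}
For every perturbed SG, the rationals $\kappa_i$ and the vectors $v_j$ in \eqref{eq:vj} are computable, and the entries of the $v_j$ are algebraic. For every $\varepsilon>0$ there is $\delta>0$ such that every schedule of type $j$ with $\omega_0\le\delta$ and $\sum_n\omega_n^{\kappa_{j+1}}\le\delta$ satisfies
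\[
\|\val^\omega-v_j\|\le\varepsilon .
\]
In particular, for every schedule of type $j$, the value of the game started at $\omega_n$ tends to $v_j$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Least and greatest fixed points of semialgebraic monotone maps have first-order definitions. The first assertion therefore follows from Tarski's theorem.

Choose $\eta_k$ with $\sum_k\Delta(\eta_k)\le\varepsilon$. Choose $\delta$ so that the hypotheses make $\omega$ $\eta_0$-small at $n_0=0$. For $k\ge1$, let $n_k$ be an index at which $\omega$ is $\eta_k$-small. Play epoch $k$ by Algorithm \ref{alg:epoch} with $\eta=\eta_k$ and $n'\ge n_{k+1}$. Then epoch $k$ starts at a count of at least $n_k$, so Lemma \ref{lem:epoch} applies to it. Lemma \ref{lem:compose}, with $T=T_j$ and $\Delta_k=\Delta(\eta_k)$, gives both bounds. Finally, deleting initial terms preserves the type and eventually makes the hypotheses true.
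\end{proof}

\section{Problem Formulation - Minimizing the Growth of Invariant Violations}\label{sec:growth}

In this section, we return to a time-invariant product game and a specification $\phi_1\land\psi$. We characterize the optimal growth of violations and then compute it.

\subsection{Problem Statement}

We assume throughout this section that the probabilities are rational and that every possible play satisfying $\phi_1$ visits $F$ infinitely often. The second assumption holds if $F=S$, or if $\Box\Diamond F$ is part of the task. The event $\Par$ represents $\phi_1$.

Let $g(s)=1$ if $s$ violates the invariant and $g(s)=0$ otherwise. Define
\begin{gather*}
g_n=\sum_{t:N_t=n}g(s_t),\qquad G_n=g_0+\dots+g_n,\\
\rho=\limsup_{n\to\infty}\frac{\log(1+G_n)}{\log n}.
\end{gather*}

\begin{problem}\label{prob:growth}
For $\alpha\ge0$, determine $V(\alpha)=\val(\Par\land\rho\le\alpha)$. For an initial state $s$, find the least $\alpha$, if it exists, with $V_s(\alpha)=\val_s(\Par)$.
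\end{problem}

The second part asks for the slowest growth that is compatible with the maximal probability of the task. As usual in concurrent games, values are guaranteed up to an arbitrary $\varepsilon>0$.

\subsection{Characterizing the Optimal Growth}

Enlarge $C$ so that $d$ is odd and exceeds all priorities in use. The \emph{marked game} is the following perturbed SG. It moves as the given game does, but a step from $s$ is independently marked with probability $zg(s)$. A marked step emits $d$ in place of its priority. From now on, $\kappa_i$, $T_j$ and $v_j$ refer to the marked game.

\begin{theorem}\label{thm:series}
For every schedule $\omega$ of type $j$,
\[
\val\Big(\Par\land\sum_n\omega_ng_n<\infty\Big)=v_j .
\]
\end{theorem}

\begin{proof}
Run the marked game under $\omega$. By L\'evy's lemma, almost surely, finitely many steps are marked if and only if $\sum_n\omega_ng_n<\infty$. So the parity condition of the marked game agrees almost surely with the stated event.

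Marks do not influence the motion. Either player can therefore use a marked-game policy in the original game by drawing the marks privately. The opponent is then a marked-game opponent who ignores the marks. Thus the value of the stated event is $\val^\omega$.

For $\delta>0$, the schedule $\omega^\delta_n=\min\{\omega_n,\delta\}$ has the same type and defines the same event. Moreover, $\sum_n(\omega_n^\delta)^{\kappa_{j+1}}\to0$ as $\delta\to0$, by dominated convergence. Theorem \ref{thm:fading} now gives the result.
\end{proof}

\begin{theorem}\label{thm:growth}
Consider a finite product SG with rational probabilities in which the task implies infinitely many cycles.
\begin{enumerate}
\item[(a)] $V(\alpha)=v_{j(\alpha)}$, where $j(\alpha)=|\{1\le i\le\ell:\kappa_i\alpha<1\}|$. Thus $V$ is a right-continuous step function with finitely many rational jumps and algebraic levels, all computable.
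\item[(b)] $V(\alpha)=\val(\Par)$ for $\alpha\ge1/\kappa_1$. Hence the least exponent in Problem \ref{prob:growth} exists and is a computable rational.
\item[(c)] For every nondecreasing unbounded function $h\ge1$,
\[
\val\big(\Par\land G_n=o(h(n))\big)\ge V(0).
\]
\item[(d)] For all $\alpha,\gamma>0$, with $V(\alpha^-)$ denoting the left limit,
\begin{align*}
\val\big(\Par\land G_n=O(n^\alpha\log^{\alpha+\gamma}n)\big)&=V(\alpha),\\
\val\big(\Par\land G_n=O(n^\alpha\log^{\alpha-1-\gamma}n)\big)&=V(\alpha^-).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
We use two elementary facts about a schedule. By Kronecker's lemma, $\sum_n\omega_ng_n<\infty$ implies $G_n=o(1/\omega_n)$. In the other direction,
\begin{equation}\label{eq:dyadic}
\sum_{n\ge1}\omega_ng_n\le\sum_{k\ge0}\omega_{2^k}G_{2^{k+1}}.
\end{equation}

(a) The schedule $\omega_n=(n+3)^{-\alpha}\log^{-\alpha-\gamma}(n+3)$ has $\sum_n\omega_n^\kappa=\infty$ exactly when $\kappa\alpha<1$. Its type is $j(\alpha)$. Theorem \ref{thm:series} and Kronecker's lemma give
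\[
v_{j(\alpha)}\le\val\big(\Par\land G_n=O(n^\alpha\log^{\alpha+\gamma}n)\big)\le V(\alpha).
\]
For $\alpha'$ slightly larger than $\alpha$, the schedule $(n+1)^{-\alpha'}$ also has type $j(\alpha)$. By \eqref{eq:dyadic}, its weighted sum is finite whenever $\rho\le\alpha$. So $V(\alpha)\le v_{j(\alpha)}$. This proves (a) and the first identity in (d). It also shows that $v_0\ge\dots\ge v_\ell$.

(b) Fix $s$ and $\varepsilon>0$. By Proposition \ref{prop:parity}, there is a closed set $Z\subseteq\Par$ of possible plays with $\val_s(Z)\ge\val_s(\Par)-\varepsilon$. Every play in $Z$ completes infinitely many cycles, and $Z$ is compact. Hence there are increasing positive integers $t_n$ with $N_{t_n}>n$ on $Z$, so that $g_n\le t_n$ on $Z$. The schedule $2^{-n}/t_n$ has type $0$ and a finite weighted sum on $Z$. Thus $v_0(s)\ge\val_s(\Par)-\varepsilon$. The inequality $v_0\le\val(\Par)$ is immediate.

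(c) The sequence $1/h$ is a schedule of some type $j$. The value in question is at least $v_j\ge v_\ell=V(0)$.

(d) The schedule $((n+3)\log(n+3))^{-\alpha}$ has type $|\{i\ge1:\kappa_i\alpha\le1\}|$, which corresponds to the level $V(\alpha^-)$. On the second event in (d), the terms on the right of \eqref{eq:dyadic} are $O(k^{-1-\gamma})$. So its value is at most $V(\alpha^-)$. The reverse inequality holds because the event contains $\Par\land\rho\le\alpha'$ for every $\alpha'<\alpha$.
\end{proof}

Exponents other than $0$ and $1$ require simultaneous moves.

\begin{proposition}\label{prop:turn}
In a turn-based game, $V$ is constant on $[0,1)$ and on $[1,\infty)$.
\end{proposition}

\begin{proof}
Since $1$ is one of the $\kappa_i$, it suffices to show that $\Phi(z,\nu,w)$ has one limit as $z,\nu\to0$ with $\nu/z\to0$, and one limit with $\nu/z\to\infty$. Consider the marked game on $S\times C$ that stops with probability $\nu$ and payoff $w$ at each entry into $F$, and pays $\mathbf 1_{\Par}$ if it never stops. Its value solves \eqref{eq:Phi}, so it equals $\Phi$. This game is turn-based and has pure stationary optimal policies \cite{CJH}. There are finitely many pairs of such policies, so we may fix one pair.

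Let $Q$ be the chain on $S\times C$ that this pair induces when $z=\nu=0$. The actual chain follows $Q$ except for two rare events: the stop, and the first mark, which sets $m=d$. Later marks do not affect the motion. With probability tending to one, the chain enters a recurrent class of $Q$ before the next rare event. In that class, stops and marks occur at rates asymptotic to fixed multiples, possibly zero, of $\nu$ and $z$. In the limit, which event comes first is determined by the class and by $\lim\nu/z$. Its location has a limit law determined by the stationary distribution of the class. If the play never stops, its final class decides $\Par$ almost surely, independently of $z>0$. So the payoff converges in each of the two regimes.
\end{proof}

\subsection{Computing the Optimal Growth}

We will approximate $v_j$ by the value of a single terminating game. Some of its probabilities are doubly exponentially small, so we first show how to simulate them. A \emph{coin state} has two successors, taken with probabilities $1-2^{-M}$ and $2^{-M}$, where $M\ge2$ is written in binary.

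\begin{lemma}\label{lem:coin}
Let $H$ be a finite concurrent game with terminal payoffs $0$ and $1$ that terminates almost surely under all policies. Suppose that its probabilities are rationals in binary, except at coin states. Approximating its value within $2^{-k}$ reduces in polynomial time to approximating the value of a reachability game without coin states to polynomially many bits.
\end{lemma}

\begin{proof}
We build a reachability game $H'$ with a new winning sink and a new losing sink. Replace the terminals of $H$ by lotteries that win with probabilities $\frac12-\beta$ and $\frac12+\beta$, where $\beta>0$ is chosen below.

Consider a coin state. Let $x$ and $y$ be the values in $H'$ of its likely and unlikely successors. Given states with values $u_1,u_2\ge x$, a \emph{gate} is a state with the matrix game
\[
\begin{pmatrix}u_1&x\\0&u_2\end{pmatrix},
\]
where each entry is a move to the corresponding state. Its value $u$ is $x$ if $\min\{u_1,u_2\}=x$. Otherwise $u=u_1u_2/(u_1+u_2-x)$, so that $x<u<\min\{u_1,u_2\}$ and
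\[
1-\frac xu=\Big(1-\frac x{u_1}\Big)\Big(1-\frac x{u_2}\Big).
\]
Starting from the winning sink, repeated squaring and multiplication give a state with $1-x/u=(1-x)^{M-1}$, using $O(\log M)$ gates. Apply one more gate to this state and to a state in which the controller chooses between the two successors. The resulting value $u^+$ is $x$ if $y\le x$. If $y>x$, then $x<u^+<y$ and
\begin{equation}\label{eq:gate}
u^+-x=\frac{u^+}{y}(1-x)^{M-1}(y-x).
\end{equation}
Exchanging the players and the sinks gives a mirror construction that is active when $y<x$. Replace the coin state by a fair coin between the two constructions. Its value is $x+p'(y-x)$ for some $p'\in(0,1)$, where we set $p'=2^{-M}$ if $x=y$.

The values of $H'$ satisfy the one-step optimality equations. On the states of $H$, these are the equations of the game $H(p')$ with coin probabilities $p'$ and terminal payoffs $\frac12\pm\beta$. That game has the same supports as $H$, so it terminates almost surely. Its equations therefore have a unique solution, and both players have stationary optimal policies \cite{Shapley}. Consequently
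\[
\val H'=\tfrac12-\beta+2\beta\,\val H(p'),
\]
where the last value uses terminal payoffs $0$ and $1$.

In particular, $x$ and $y$ are within $\beta$ of $\frac12$. Let $M^*$ be the largest coin exponent and $N$ the number of states of $H$. For small $\beta M^*N$, equation \eqref{eq:gate} and its mirror image show that corresponding probabilities of $H(p')$ and $H$ have ratio $1+O(\beta M^*)$. Under stationary policies, an absorption probability is a quotient of polynomials of degree at most $N$, with nonnegative coefficients, in the transition probabilities \cite{FW}. As in \cite{Solan}, it follows that $|\val H(p')-\val H|=O(\beta M^*N)$.

Take $\beta$ to be a small constant multiple of $2^{-k}/(M^*N)$. Then $H'$ has polynomial size, and it suffices to compute its value within $\beta2^{-k}$.
\end{proof}

\begin{theorem}\label{thm:ptime}
Let a product SG as in Theorem \ref{thm:growth} be given explicitly, with probabilities in binary, together with a state $s$ and an integer $k$ in unary. The following can be done in deterministic polynomial time.
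\begin{enumerate}
\item[(a)] Given a rational $\alpha\ge0$ in binary, compute $V_s(\alpha)$ within $2^{-k}$.
\item[(b)] Given a rational $p$ at distance more than $2^{-k}$ from every $v_j(s)$, compute the least $\alpha$ with $V_s(\alpha)\ge p$ exactly, or report that there is none.
\end{enumerate}
\end{theorem}

\begin{proof}
Call an integer \emph{short} if it has polynomially many bits. Equation \eqref{eq:Phitheta} can be expressed by quantifying existentially over $u$ and over optimal mixed actions of both players. By Proposition \ref{prop:qe}, we can take for $D$ a short integer computed from the input size.

(a) \emph{Reduction to an iterated limit.} Let $j=j(\alpha)$. If $\alpha=0$, put $\kappa=D+1$. If $\alpha>0$ has numerator $A$, put $\kappa=1/\alpha-1/(2AD)$. Then $\kappa>\kappa_j$, and $\kappa<\kappa_{j+1}$ if $j<\ell$. Write $\kappa=A_1/A_2$ with short positive integers, and set $z=t^{A_2}$ and $\nu=t^{A_1}$. For every $\eta$, this pair lies in $\Lambda_j(\eta)$ when $t$ is small.

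In \eqref{eq:Phitheta}, substitute
\[
w(s',m')=(1-\lambda_{m'})u(s',0)+\lambda_{m'}e_{m'}.
\]
The result is the optimality equation of a game $H$ with polynomially many states, which terminates with positive probability in every round. Each of $z$, $\nu$, $\theta_c$ and $\lambda_c$ can be realized as the bias of chance states with two successors. Let $f(\mathbf t)$ be the value of $H$ at $(s,0)$, where
\[
\mathbf t=(t_1,\dots,t_r)=(\lambda_d,\dots,\lambda_0,t,\theta_d,\dots,\theta_0).
\]
For fixed $\lambda$, the vector $u(\cdot,0)$ is the fixed point of a contraction with factor $1-\min_c\lambda_c$. The limits in $\theta$ and $t$ therefore pass to it. Lemmas \ref{lem:sector} and \ref{lem:discount} give
\begin{equation}\label{eq:iterated}
v_j(s)=\lim_{t_1\to0}\cdots\lim_{t_r\to0}f(\mathbf t).
\end{equation}

\emph{Choice of parameters.} By Proposition \ref{prop:qe}, we can compute a short integer $E$ such that the condition $f(\mathbf t)>q$ is described by integer polynomials of degree at most $E$, whose coefficients have absolute sum at most $2^E$. The polynomials themselves are never computed. Put $M_1=(k+1)E+1$, and let $\mathcal R$ be the set of positive $\mathbf t$ with
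\[
t_i\le2^{-M_1}(t_1\cdots t_{i-1})^E,\qquad i=1,\dots,r.
\]
On $\mathcal R$, the monomials of degree at most $E$ are ordered lexicographically, with gaps of a factor of at least $2^{M_1}$.

Let $q\in[0,1]$ be a multiple of $2^{-k}$. After substituting $q$ and multiplying by $2^{kE}$, each polynomial has integer coefficients of absolute sum less than $2^{M_1}$. Its sign on $\mathcal R$ is thus constant, and so is the truth of $f>q$. Hence $f$ varies by at most $2^{-k}$ on $\mathcal R$. By \eqref{eq:iterated}, $v_j(s)$ lies in the closure of $f(\mathcal R)$.

The point with $t_i=2^{-M_1(E+1)^{i-1}}$ belongs to $\mathcal R$, and its exponents are short. At this point, $H$ is a game with coin states whose value is within $2^{-k}$ of $V_s(\alpha)$. Apply Lemma \ref{lem:coin} and Proposition \ref{prop:reach}, and run the whole procedure with $k+1$ in place of $k$.

(b) By (a) and the assumption on $p$, we can decide whether $V_s(\alpha)\ge p$. All jumps are fractions with numerator and denominator at most $D$, and distinct such fractions differ by at least $D^{-2}$. Test $\alpha=0$ and $\alpha=D$. If the answers differ, bisect to an interval shorter than $D^{-2}$ and recover the unique such fraction in it by continued fractions.
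\end{proof}

\section{Case Study}\label{sec:case}

In this section, we solve two examples exactly. Both have deterministic transitions and the task $\Box\Diamond F$.

The lower bounds use a common device, modeled on the solution of the Big Match \cite{BF}. The controller commits to a policy, so the adversary knows its mixed action after every history. Let $W$ be the $\omega$-weighted number of violations so far. For $0<\gamma\le\frac12$, the adversary uses in cycle $n$ the threshold
\[
\zeta=\frac{\gamma\,\omega_n}{(1+W)^2}\le2\gamma\Big(\frac1{1+W}-\frac1{1+W+\omega_n}\Big).
\]
By telescoping, the sum of $\zeta$ over all rounds that produce a violation is at most $2\gamma$.

\subsection{Case Study I: Patrol with Costly Inspections}

In each cycle, a vehicle either patrols or inspects its link, and the adversary either idles or attacks. Patrolling while the adversary idles is harmless. Patrolling under attack causes one violation, and so does inspecting while the adversary idles. Inspecting under attack exposes the adversary, and the game enters an absorbing state in $F$ with no violations. The decision state is also in $F$, so the task always holds.

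A stationary controller that inspects with probability $p>0$ incurs $p$ violations per cycle against an idle adversary. With $p=0$, it incurs one per cycle under attack.

\begin{proposition}
In this game, the value in Theorem \ref{thm:series} is $1$ if $\sum_n\omega_n^2<\infty$ and $0$ otherwise. Hence $V(\alpha)=1$ for $\alpha\ge\frac12$ and $V(\alpha)=0$ for $\alpha<\frac12$.
\end{proposition}

\begin{proof}
Suppose that the series converges, and inspect with probability $\omega_n$ in cycle $n$. The expected weighted cost of inspections is at most $\sum_n\omega_n^2$. An attack in cycle $n$ costs at most $\omega_n$ and is exposed with probability $\omega_n$. So the expected weighted cost of all attacks is at most the probability of exposure, which is at most $1$.

Suppose that the series diverges. The adversary attacks exactly when the inspection probability is at most $\zeta$. In such a round, the probability of exposure is at most $2\zeta$ times that of a violation. The total probability of exposure is therefore at most $4\gamma$. Before exposure, every round produces a violation with probability at least $\zeta$. If $W$ stays bounded and exposure never occurs, the conditional expectations of the increments of $W$ have infinite sum. By L\'evy's lemma, this event is null. So the value is at most $4\gamma$ for every $\gamma$.

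The statement about $V$ follows by using the schedules in the proof of Theorem \ref{thm:growth}(a).
\end{proof}

\subsection{Case Study II: Every Rational Exponent}

Fix positive integers $a$ and $b$. Join two vertices $o$ and $o'$ by a directed \emph{trap path} with $a$ edges and an internally disjoint \emph{risk path} with $b$ edges. In the decision state, which is not in $F$, the controller picks a vertex and the adversary picks an edge.
\begin{itemize}
\item On a trap edge, the tail causes one violation. The head exposes the adversary, as in the first example.
\item On a risk edge, the tail completes a cycle. The head causes a crash, which is absorbing and not in $F$.
\item A vertex that is not on the chosen edge has no effect.
\end{itemize}
Unless it is absorbed, the game then returns to the decision state.

\begin{proposition}
In this game, the value in Theorem \ref{thm:series} is $1$ if $\sum_n\omega_n^{a/b}<\infty$ and $0$ otherwise. Hence $V$ jumps from $0$ to $1$ at $\alpha=b/a$.
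\end{proposition}

\begin{proof}
Suppose that the series converges. Put $z_n=\min\{\omega_n,\delta\}$ and $y_n=z_n^{a/b}$. In cycle $n$, give the vertex at distance $i$ from $o$ the weight $z_n^i$ on the trap path and $y_n^i$ on the risk path. The two rules agree at $o$ and $o'$. Choose vertices in proportion to their weights.

Every cycle then ends or crashes almost surely. On a risk edge, the head is $y_n$ times as likely as the tail, so cycle $n$ crashes with probability at most $y_n$. On a trap edge the ratio is $z_n$, so $\mathbb E\sum_nz_ng_n$ equals the probability of exposure and is finite. Thus the objective holds with probability at least $1-\sum_ny_n$, which tends to $1$ as $\delta\to0$.

Suppose that the series diverges, and let $p$ be the controller's current mixed action. There is a trap edge with $p(\text{head})\le\zeta p(\text{tail})$ or a risk edge with $p(\text{head})\ge\zeta^{a/b}p(\text{tail})$. Otherwise, the two paths would give $\zeta^ap(o)<p(o')<\zeta^ap(o)$. The adversary chooses such an edge. The probability of exposure is then at most $2\gamma$.

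Fix $B>0$ and put $y_n=(\gamma\omega_n/(1+B)^2)^{a/b}$. Given the history at its start, cycle $n$ is completed on a risk edge with $W\le B$ with probability at most $1/(1+y_n)$, because a crash is at least $y_n$ times as likely. The product of these bounds is zero. Hence, without exposure, infinitely many cycles with bounded $W$ have probability zero. The value is at most $2\gamma$ for every $\gamma$. The statement about $V$ follows as before.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the optimal growth exponent of invariant violations in finite concurrent games with rational probabilities and recurring LTL tasks, allowing history-dependent policies on both sides. The exponent is rational and computable, and every positive rational occurs. The proof rests on a series test for games with vanishing perturbations. The trade-off between the exponent and the satisfaction probability can be approximated in time polynomial in the size of the product game.

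Three questions remain. Theorem \ref{thm:growth}(d) leaves a gap of a factor $\log^{1+o(1)}n$ at a jump and says nothing about leading constants. Theorem \ref{thm:ptime} computes values and exponents, but not an efficient representation of the policies. Finally, the least exponent that preserves the full value is computable, but we have not shown that it can be found in polynomial time when two levels are extremely close.

\end{document}
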